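# The integrality gaps of band and partition inequalities in multicommodity network design

Claude

*Autonomous unpublished manuscript*

**Summary.** Stoer and Dahl introduced band and partition inequalities for multicommodity network design with discrete capacities. We ask how far the resulting lower bounds can be from the optimum when the network is a subdivision of a given graph. Without failures we answer this for every connected graph. If each block consists of parallel paths between two nodes, and $k$ is the largest number of such paths, then the band relaxation has integrality gap exactly $k$. For all other graphs the gap is infinite. The partition inequalities lower the gap only for $k=2$, that is, for trees of rings, where it becomes exactly $4/3$. With single failures we treat networks of $k$ parallel paths. The gap of the band relaxation, strengthened or not, is then $1$ for $k=2$, is $4/3$ for $k=3$, and is within $1/(2k)$ of $k-1/2$ for $k\ge4$.

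*Mathematics Subject Classification (2020):* 90C57, 90C35, 90B10

## 1. Introduction

A cutting plane algorithm for network design is often stopped before it reaches an integer solution. Its usefulness then depends on the lower bound it has produced. It is therefore important to know how much a class of inequalities is guaranteed to achieve, and this is not revealed by showing that the inequalities define facets.

In this paper we study such guarantees for the MULTISUN problem of Stoer and Dahl [17]. For every edge of a supply graph one selects a capacity from a finite list, at minimum total cost, so that given demands can be routed simultaneously. In Model 1 only the intact network is considered. In Model 2 a routing must also exist after any single failure. Stoer and Dahl derived band inequalities from the knapsack structure of the problem, partition inequalities for Model 1, and strengthened band inequalities for Model 2. On their test network the lower bounds were within five percent of the optimum.

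The purpose of this paper is to determine how the topology of the network limits these bounds. We fix a graph $K$ and allow any number of nodes along its edges, with arbitrary demands, capacities and costs. Call a union of $k$ parallel paths a $k$-*bundle*. If all blocks of $K$ are bundles, let $k$ be the largest number of paths in a block, and otherwise let $k=\infty$. We prove that the worst ratio between the optimum and the lower bound is as follows.

| | $k=1$ | $k=2$ | $k=3$ | $4\le k<\infty$ | $k=\infty$ |
|---|---|---|---|---|---|
| Model 1, band inequalities | $1$ | $2$ | $3$ | $k$ | $\infty$ |
| Model 1, band and partition inequalities | $1$ | $4/3$ | $3$ | $k$ | $\infty$ |
| Model 2 on a single bundle, band inequalities with or without strengthening | | $1$ | $4/3$ | $2\gamma_k$ | |

Here $\gamma_k$ is the value of an extremal problem that does not involve networks, and $|2\gamma_k-(k-\frac12)|\le \frac1{2k}$. The ratio $4/3$ on rings is reached with partitions into at most four parts, and larger partitions do not improve it. We do not analyze the lifted two-cover inequalities of [17].

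Much work has been done on valid inequalities for capacitated design, see [2, 4]. Comparing classes of inequalities by worst-case ratios goes back to Goemans [10]. We know of no such analysis for the inequalities of [17]. The closest results concern demands that need not be routed simultaneously. For that problem Carr et al. [5] showed that knapsack cover inequalities give a ratio of at most one plus the largest size of a bond, and Chakrabarty et al. [7] showed that the ratio can be linear in the number of nodes. Bond size does not control the gaps studied here: they are unbounded on graphs whose bonds have at most four edges.

Our rounding uses correlated thresholds. This method is due to Lovász [14], who obtained the ratio $r/2$ for covers of $r$-partite hypergraphs. Aharoni, Holzman and Krivelevich [1] proved that ratio tight and extended the method to other colorings. The main task below is to find out which covering problems a multicommodity flow can produce on a given topology.

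The paper is organized as follows. Section 2 states the models and relaxations. Section 3 gives tools for upper and lower bounds on arbitrary graphs. Section 4 treats band inequalities in Model 1, Sect. 5 partition inequalities on rings, and Sect. 6 Model 2. Open questions are collected in the last section.

Graphs are undirected. A *bond* of a connected graph is a cut both of whose sides are connected. A subgraph is *isometric* if its distances agree with those in the whole graph, all edges having length one. We write $x(A)$ for $\sum_{i\in A}x_i$, and $\mathbf 1$ for a vector of ones.

## 2. Mathematical model

### 2.1. Designs and capacities

Let $G=(V,E)$ be a connected supply graph with demands $d_{uv}\ge0$. Edge $e$ has possible capacities $0=M_e^0<M_e^1<\dots<M_e^{T_e}$, where the *top capacity* $M_e^{T_e}$ is at least the total demand. The *step* $(e,t)$ raises the capacity from $M_e^{t-1}$ to $M_e^t$ and costs $c_e^t\ge0$. A *design* installs an initial sequence of steps on each edge. With variables $x_e^t$ for the steps, the cost is $c^{\mathrm T}x$ and the capacities are $y_e=\sum_t(M_e^t-M_e^{t-1})x_e^t$.

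Model 1 has one *state*, the intact network. Model 2 has a further state for the failure of each edge and, optionally, for the failure of each node. The demands of a failed node are dropped. Our results hold for both versions of Model 2.

For $\mu\in\mathbb R_+^E$ vanishing on the failed edges of a state, let $\pi(\mu)$ be the sum, over the demands of that state, of $d_{uv}$ times the $\mu$-distance from $u$ to $v$ in the operating network. By [12, 16], capacities $y\ge0$ allow a fractional routing in that state if and only if all *metric inequalities*

$$\mu^{\mathrm T}y\ge\pi(\mu)\tag{1}$$

hold. On a cycle the *cut inequalities*, which compare capacity and demand across a cut, are sufficient, and only two-edge cuts are needed [15].

Let $Y$ be the set of vectors $y\ge 0$ that allow a routing in every state. We assume $Y\neq\emptyset$. Then $Y$ is a full-dimensional polyhedron, closed under increasing coordinates. Its facets are given by metric or nonnegativity inequalities. The *support* of a facet is the set of edges with nonzero coefficient. A design is *feasible* if its capacity vector lies in $Y$.

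### 2.2. Relaxations

The *ordering constraints* are

$$1\ge x_e^1\ge\dots\ge x_e^{T_e}\ge0\qquad(e\in E).\tag{2}$$

A *band* $B$ of $F\subseteq E$ consists of one step $(e,t_e)$ for each $e\in F$. We call $y_e^B:=M_e^{t_e-1}$ the capacity *below* $B$. The following three classes of valid inequalities are from [17].

Let $F$ be the support of a metric inequality (1) of some state. A band of $F$ is *valid* if $\sum_{e\in F}\mu_ey_e^B<\pi(\mu)$. It gives the *band inequality*

$$x(B)\ge1.\tag{3}$$

In Model 2, suppose that (1) belongs to the intact network, that $|F|\ge2$, and that $\sum_{f\in F\setminus\{e\}}\mu_fy_f^B<\pi(\mu)$ for every $e\in F$. Then we have the *strengthened band inequality*

$$x(B)\ge2.\tag{4}$$

In Model 1, partition $V$ into $p$ *shores*, and let $\hat G$ arise by shrinking each shore to a node, keeping parallel edges. Let $B$ be a band of the edges of $\hat G$ such that, on every bond of $\hat G$, the capacity below $B$ is less than the demand across the bond. Then we have the *partition inequality*

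$$x(B)\ge p-1.\tag{5}$$

The *band relaxation* is the linear program of minimizing $c^{\mathrm T}x$ subject to (1), (2) and (3). The *gap* of a relaxation on a class of instances is the least $\gamma\le\infty$ such that the optimal cost is always at most $\gamma$ times the value of the relaxation.

*Remark 6.* Increasing the top capacities changes neither the feasible designs nor the inequalities (2)–(5). If $x$ satisfies (2) and some of the classes (3)–(5), then so does $(1-\varepsilon)x+\varepsilon\mathbf 1$. This point also satisfies (1) once the top capacities exceed the total demand divided by $\varepsilon$. Hence (1) may be ignored when proving lower bounds on gaps.

### 2.3. Topologies

For $k\ge2$, a $k$-*bundle* consists of $k$ internally disjoint paths $P_1,\dots,P_k$ between two *poles* $s$ and $s'$. Thus a 2-bundle is a cycle. A single edge counts as a 1-bundle.

Let $K$ be a connected graph with at least one edge. If all its blocks are bundles, let $k(K)$ be the largest number of paths in one of them. Otherwise put $k(K)=\infty$. The *gap on $K$* is the gap on the class of all instances whose supply graph is a subdivision of $K$.

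In Model 1 every demand enters and leaves a block at nodes that do not depend on the routing. So $Y$ is the product of the corresponding polyhedra of the blocks, taken with the induced demands. In particular, each facet has its support in one block.

## 3. Basic properties of the band relaxation

We begin with a rounding procedure.

**Lemma 7.** *Let $x$ satisfy (2) and (3). Let $\theta\in\mathbb R_+^E$ satisfy $\theta(F)\le1$ for the support $F$ of every facet of $Y$. Then the steps $(e,t)$ with $x_e^t\ge\theta_e$ form a feasible design.*

*Proof.* By Remark 6 we may take the top capacities so large that a facet inequality holds as soon as one edge of its support has top capacity. Suppose the design violates a facet inequality with support $F$. Then every edge of $F$ has an uninstalled step, and the lowest such steps form a valid band $B$. But $x(B)<\theta(F)\le1$, contradicting (3). $\square$

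If $\theta$ is random and $\theta_e$ is uniform on $[0,1/\gamma]$, then step $(e,t)$ is installed with probability at most $\gamma x_e^t$.

The next lemma is a converse. Choose $F\subseteq E$, and declare each other edge *open* or *closed*. Choose numbers $0<\kappa_e<y_e^0$ for $e\in F$, and let $M$ exceed these numbers and the total demand. For $\theta\in[0,1]^F$ let $y(\theta)$ have entries $y_e^0-\kappa_e\theta_e$ on $F$, $M$ on open edges, and $0$ on closed edges. Put
$$\Theta:=\{\theta\in[0,1]^F\mid y(\theta)\in Y\}.$$

**Lemma 8.** *Assume that $\Theta$ contains every $\theta\ge0$ with $\theta(F)\le1$. For $e\in F$ let $f_e:[0,1]\to\mathbb R_+$ be nonincreasing with $f_e(1)=0$, not all with integral zero. Then the gap of the band relaxation, over all capacities and costs, is at least*

$$\inf_{\theta\in\Theta}\sum_{e\in F}f_e(\theta_e)\Big/\sum_{e\in F}\int_0^1f_e.\tag{9}$$

*The bound remains true*

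*(i) in Model 1 with all inequalities (5) added, if $y(\mathbf 1)$ satisfies all cut inequalities;*

*(ii) in Model 2 with all inequalities (4) added, if no edge is closed and $y(\mathbf 1)$ allows a routing after the failure of any one edge of $F$.*

*Proof.* Fix a large integer $N$. Call a cost *prohibitive* if it exceeds $\sum_ef_e(0)$. We define an instance together with a point $x$. An edge $e\in F$ gets the following steps:

- a free first step up to $y_e^0-\kappa_e$, with $x$-value $1$;
- for $j=N,\dots,1$, a step from $y_e^0-\kappa_ej/N$ to $y_e^0-\kappa_e(j-1)/N$, with cost $f_e((j-1)/N)-f_e(j/N)$ and $x$-value $j/N$;
- a step up to $M$, with prohibitive cost and $x$-value $0$.

Every other edge has one step, up to $M$. On an open edge it is free and has $x$-value $1$. On a closed edge it is prohibitive and has $x$-value $0$.

Since $0\in\Theta$, some optimal design has capacities $y(\theta)$ with $\theta\in\Theta$. Its cost is $\sum_ef_e(\theta_e)$. On the other hand,
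$$c^{\mathrm T}x=\sum_{e\in F}\frac1N\sum_{j=0}^{N-1}f_e(j/N),$$
which tends to the denominator of (9). It remains to check the inequalities.

Let $B$ be a band with $x(B)<1$. It contains no step of an open edge and no first step of an edge of $F$. For $e\in F$ let $\theta_e$ be the $x$-value of the step of $B$ on $e$, or $0$ if there is none. Then $\theta(F)<1$, so $y(\theta)\in Y$. Since $y(\theta)$ agrees with $y^B$ on the edges of $B$, the band is not valid. Thus (3) holds.

(i): Consider a partition inequality. On every bond of $\hat G$, the band has an element of $x$-value $1$. Otherwise the capacities below $B$ on that bond would be at least those of $y(\mathbf 1)$, and would cover the demand. Hence these elements form a connected spanning subgraph of $\hat G$, and $x(B)\ge p-1$.

(ii): Consider a strengthened band inequality. Deleting an edge $e$ does not decrease distances. So removing the step on $e$ from $B$ leaves a valid band for the state in which $e$ fails. If an element of $B$ has $x$-value $1$, then (3) for the remaining band gives $x(B)\ge2$. Otherwise all edges of $B$ lie in $F$, and $y^B\ge y(\mathbf 1)$ on them. Then $y(\mathbf 1)$ allows no routing when one of these edges fails, contrary to assumption. $\square$

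These lemmas determine the gap of any network up to a factor of two.

**Proposition 10.** *Fix $G$, the demands and the model, and let $\rho$ be the largest size of the support of a facet of $Y$. The gap of the band relaxation, over all capacities and costs, is at most $\rho$. If $\rho\ge2$, it is at least $\rho/2$.*

*Proof.* For the upper bound use Lemma 7 with $\theta_e=1/\rho$.

For the lower bound let $\bar y$ lie in the relative interior of a facet $\mu^{\mathrm T}y\ge\pi(\mu)$ with support $F$ of size $\rho$. All other facet inequalities are strict at $\bar y$, and they remain so when the edges outside $F$ are opened with $M$ large. Put $\kappa_e=\varepsilon/\mu_e$ and $y_e^0=\bar y_e+\kappa_e/\rho$. For small $\varepsilon$ we get $\Theta=\{\theta\ge0\mid\theta(F)\le1\}$. With $f_e(\theta)=\max\{2/\rho-\theta,0\}$, the numerator of (9) is at least $1$ and the denominator is $2/\rho$. $\square$

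To remove the factor of two we need dependent thresholds. The following fact is known, see [18], and the proof is folklore.

**Lemma 11.** *Given finitely many intervals, none longer than all the others together, there are random variables, uniform on these intervals, whose sum is constant.*

*Proof.* Choose vectors $v_i\in\mathbb R^3$ with sum zero whose lengths are half the lengths of the intervals. Let $w$ be uniform on the unit sphere. By Archimedes' theorem, $w^{\mathrm T}v_i$ is uniform on $[-|v_i|,|v_i|]$. Add the midpoint of the $i$th interval. $\square$

## 4. Band inequalities (Model 1)

### 4.1. Metric inequalities of a bundle

Regard the edges of a $k$-bundle as line segments. A *marking* is a finite set of points, called marks, in the interiors of edges. It defines a length vector $\lambda$, where $\lambda_e$ is the number of marks on $e$. A *pair* is a marking with two marks on one path $P_i$. A *spindle* is a marking with two marks on every path.

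The metric inequality of a pair is a cut inequality or a nonnegativity constraint. A spindle divides the bundle into a region containing $s$, a region containing $s'$, and $k$ middle regions. The $\lambda$-distances between these regions are those of $K_{2,k}$. For the role of such metrics in planar and series-parallel graphs, see Karzanov [13] and Chakrabarti, Fleischer and Weibel [6].

**Lemma 12.** *On a $k$-bundle, $k\ge2$, capacities $y\ge0$ allow a routing if and only if they satisfy the metric inequalities of all pairs and spindles.*

*Proof.* We derive (1) from these inequalities. By continuity we may assume $\mu>0$. Give edge $e$ length $\mu_e$. Let $\ell_i$ be the length of $P_i$, let $\ell=\min_i\ell_i$, and measure positions on $P_i$ from $s$. Consider

- for $0<\sigma<\ell/2$, the spindle with marks $m_i^\pm$ at positions $\ell_i/2\pm\sigma$ on each $P_i$;
- for each $i$ and $0<\tau<(\ell_i-\ell)/2$, the pair at positions $\tau$ and $\tau+(\ell_i+\ell)/2$ on $P_i$.

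We omit the finitely many parameters for which a mark would be a node. The marks sweep every path exactly once at unit speed. Hence $\mu=\int\lambda$, where the integral runs over all these families.

Call two marks *opposite* if they are joined by two shortest paths that together form a cycle. A $\mu$-shortest path $Q$ between two nodes cannot contain opposite marks. Indeed, the part of $Q$ between them could be replaced by either of the two paths, and one choice would produce a shortest walk that turns back at a mark.

The marks of each listed pair are opposite, on the cycle formed by $P_i$ and a path of length $\ell$. Also $m_i^-$ and $m_j^+$ are opposite for $i\ne j$. The two routes between them on $P_i\cup P_j$ have length $(\ell_i+\ell_j)/2$, and a route through both poles is longer by at least $\ell-2\sigma>0$.

Thus $Q$ contains at most one mark of a listed pair, and so is shortest for that pair. Now consider a listed spindle. If $Q$ contains marks of both signs, it contains exactly $m_i^-$ and $m_i^+$ for one $i$. If its marks have one sign, there are at most two of them, because $Q$ passes the corresponding pole at most once. So the image of $Q$ in $K_{2,k}$ is a path with at most two edges, and every such path is shortest.

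Hence $Q$ is shortest for every listed $\lambda$, and
$$\pi(\mu)=\int\pi(\lambda)\le\int\lambda^{\mathrm T}y=\mu^{\mathrm T}y.\qquad\square$$

### 4.2. The gap on an arbitrary topology

Facets with large support come from the following flow version of an argument of Avis [3] on extreme metrics. Call a connected simple graph $H$ *linked* if any two of its edges are joined by a sequence of edges in which consecutive ones lie opposite each other on an isometric even cycle.

**Lemma 13.** *Let $H$ be linked, with edge set $F$, $|F|\ge 2$. There are demands, all between nonadjacent nodes, and a vector $\bar y>0$ such that any $y$ sufficiently near $\bar y$ allows a routing if and only if $y(F)\ge\bar y(F)$.*

*Proof.* For every isometric even cycle and every antipodal pair of its nodes, add a demand of $2$, and route one unit along each half of the cycle. Let $\bar y$ be the resulting load. All these routes are shortest, so $y(F)\ge\bar y(F)$ is the metric inequality for $\mu=\mathbf 1$.

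Let $e=uu'$ and $f=vv'$ be opposite on one of the cycles, with $u,u',v,v'$ in cyclic order. For both demands $uv$ and $u'v'$, move an amount $\delta$ from the half containing $e$ to the half containing $f$. This transfers load $2\delta$ from $e$ to $f$ and changes no other load. Since $H$ is linked, such transfers span all vectors with coordinate sum zero. Small transfers keep all flows nonnegative. This proves sufficiency. $\square$

**Theorem 14.** *In Model 1, the band relaxation has gap $k(K)$ on $K$. If $k(K)\ne2$, the gap is still $k(K)$ after all partition inequalities are added.*

*Proof.* We first prove the upper bound for finite $k(K)$. Give bridges the threshold $1$. In a block that is a $j$-bundle with $j\ge2$, Lemma 11 provides $u_1,\dots,u_j$, uniform on $[0,1/j]$, with sum $1/2$. Give all edges of $P_i$ the threshold $u_i$. By Lemma 12 a facet has at most two support edges on each path, so Lemma 7 applies. The expected cost is at most $k(K)\,c^{\mathrm T}x$.

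The lower bound is trivial for $k(K)=1$. For $k(K)=2$, subdivide a cycle of $K$ to have $n$ edges, and put unit demands between all its nodes. Give each cycle edge a single step of cost $1$, and let the other edges be open. The optimum is $n-1$. Every valid band contains an open edge or two cycle edges. So the point with value $1/2$ on the cycle and $1$ elsewhere satisfies (3), and the gap is at least $2$.

Now let $k(K)\ge3$. We claim that if a subdivision $G$ of $K$ has a linked minor $H$ with edge set $F$, $|F|\ge 2$, then the gap with partition inequalities is at least $|F|/2$.

Let the contracted edges be open and the deleted edges closed. Place the demands of Lemma 13 at representatives of the contracted node sets. Routability in $G$ is then equivalent to routability in $H$. With $\kappa_e=\varepsilon$ and $y_e^0=\bar y_e+\varepsilon/|F|$, we have $\Theta=\{\theta\ge0\mid\theta(F)\le1\}$ for small $\varepsilon$. The functions used in Proposition 10 give the ratio $|F|/2$.

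To apply Lemma 8(i), it suffices to show that every cut inequality containing an edge of $F$ is strict when $F$ has capacities $\bar y$. If the cut misses some edge of $F$, we can move a little capacity from the cut to that edge and remain feasible, so the inequality is strict. If the cut contains $F$, its capacity is at least $\bar y(F)$, which is at least twice the total demand. This proves the claim.

If $k=k(K)$ is finite, take $H=K_{2,k}$, with middle nodes $v_1,\dots,v_k$. The edge $sv_i$ is opposite to $v_js'$ whenever $i\ne j$. Since $k\ge3$, the graph is linked, and the gap is at least $k$.

For $k(K)=\infty$ we use the following graph $H_L$, $L\ge2$. It has nodes $a,b,c$, two paths $A,A'$ of length $L$ from $a$ to $b$, two paths $C,C'$ of length $L+1$ from $a$ to $c$, and the edge $bc$. The even cycles
$$A\cup A',\qquad C\cup C',\qquad A\cup\{bc\}\cup C,\qquad A'\cup\{bc\}\cup C'$$
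are isometric, since no path outside one of them is shorter than the distance between its ends on the cycle. Number the edges of each path from $a$, and put $A_{L+1}=A'_{L+1}=bc$. Writing $\sim$ for opposite edges, we have
$$A_i\sim C_{L+2-i}\sim C'_i\sim A'_{L+2-i}\quad(1\le i\le L+1),$$
and $A'_{L+2-i}\sim A_{i-1}$ for $i\ge2$. So $H_L$ is linked, and it has $4L+3$ edges.

It remains to find $H_L$ as a minor. A block of $K$ that is not a bundle contains a 3-bundle. Choose a bundle in this block with as many paths as possible. By 2-connectivity, some path outside the bundle joins two distinct nodes $u,v$ of it. By maximality $\{u,v\}\ne\{s,s'\}$. Up to symmetry, $u$ is an inner node of $P_1$, and $v$ is either an inner node of $P_2$ or a node of $P_1$ after $u$, possibly $s'$.

Contract the part of the bundle path from $v$ to $s'$. We obtain five internally disjoint paths: two from $s'$ to $u$, two from $s'$ to $s$, and one from $u$ to $s$. Hence each $H_L$ is a minor of a subdivision of $K$, and the gap is infinite. $\square$

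The upper bound needs bands of spindles as well as bands of cuts. In the instance on $K_{2,3}$, the point consisting of the free first steps has cost zero, and it satisfies all partition inequalities and all band inequalities derived from cut inequalities. By Remark 6, those two classes together with (1) and (2) have infinite gap on $K_{2,3}$.

## 5. Partition inequalities on rings

The remaining case of Model 1 is $k(K)=2$. Consider a cycle with edges $e_1,\dots,e_n$ in cyclic order. Let $D(e,f)$ be the demand across the cut $\{e,f\}$, with $D(e,e)=0$. For a step $i=(e,t)$ write $e(i)=e$ and $b_i=M_e^{t-1}$.

The *conflict graph* has the steps as nodes. Two steps $i,j$ are adjacent if
$$b_i+b_j<D(e(i),e(j)).$$
A clique $B$ with $p\ge 2$ nodes lies on $p$ distinct edges. These edges divide the cycle into $p$ arcs, and $x(B)\ge p-1$ is a partition inequality with the arcs as shores.

A stable set $S$ gives a feasible design that uses no step of $S$. On each edge, install the steps below its lowest step in $S$, or all its steps if it has none in $S$. Stability ensures all two-edge cut inequalities.

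The next lemma resembles Gavril's reduction of cliques in circular-arc graphs to bipartite problems [9].

**Lemma 15.** *In the conflict graph of a cycle:*

*(i) every nonempty node set $J$ contains a node $u$ such that deleting the neighbors of $u$ from $J$ leaves a bipartite graph;*

*(ii) every triangle-free induced subgraph is 3-colorable;*

*(iii) every node set without a 4-clique can be partitioned into two triangle-free sets.*

*Proof.* (i): Route every demand on the path avoiding $e_n$. Let $R(e,f)$ be the total demand whose path contains both $e$ and $f$. Then
$$D(e,f)=R(e,e)+R(f,f)-2R(e,f).$$
Moreover $R(f,g)\ge R(e,g)$ whenever $f$ lies between $e$ and $g$ in the order $e_1,\dots,e_n$.

Put $h_i=R(e(i),e(i))-b_i$. Steps $i,j$ are adjacent exactly when $h_i+h_j>2R(e(i),e(j))$. Choose $u\in J$ with $h_u$ largest. Let $i,j\in J$ be nonadjacent to $u$, with $e(i)$ between $e(u)$ and $e(j)$, coincidences allowed. Then
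$$h_i+h_j\le h_u+h_j\le2R(e(u),e(j))\le2R(e(i),e(j)).$$
So the nonneighbors of $u$ on edges up to $e(u)$, including $u$ itself, form a stable set. The same holds for those on later edges.

(ii), (iii): Choose $u$ as in (i). Its neighbors form a stable set in case (ii) and a triangle-free set in case (iii). $\square$

Rounding vertex covers with a coloring is due to Hochbaum [11]. We combine it with two dependent thresholds. The lower bound uses antiwebs, which also govern the related packing ratio of near-bipartite graphs [8].

**Theorem 16.** *Let $k(K)=2$ and $p\ge2$. In Model 1, the band relaxation together with the partition inequalities having at most $p$ shores has gap*
$$\max\Big\{\frac p{p-1},\ \frac43\Big\}$$
*on $K$. With all partition inequalities the gap is $4/3$.*

*Proof.* For the upper bounds we may treat each cycle separately, because its clique inequalities are partition inequalities of the whole graph. Bridges are rounded with threshold $1$. The case $p=2$ is covered by Theorem 14.

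Let $p\ge4$, and let $x$ be a point of the relaxation. It suffices to find a random stable set $S$ with $\Pr(i\notin S)\le\frac43x_i$ for every step $i$.

The set $J=\{i\mid x_i<3/4\}$ has no 4-clique. Partition it into triangle-free sets $J_1,J_2$ by Lemma 15(iii). Let $U$ be uniform on $[1/2,2/3]$, and let $(\tau_1,\tau_2)$ be one of
$$(U,\,U),\qquad(U,\,1-U/2),\qquad(1-U/2,\,U),$$
each with probability $1/3$. These thresholds have three properties.

(a) Each of $\tau_1,\tau_2$ is uniform on $[1/2,3/4]$.

(b) We have $2\tau_1+\tau_2\le2$ and $\tau_1+2\tau_2\le2$.

(c) For $0\le\xi\le1/2$ we have $\Pr(\max\{\tau_1,\tau_2\}>1-\xi)\le2\xi$. Indeed, this probability is $0$ on $[0,1/4]$, is $8\xi-2$ on $[1/4,1/3]$, and is $2\xi$ on $[1/3,1/2]$.

Let $A$ consist of the steps $i\in J_1$ with $x_i<\tau_1$ and the steps $i\in J_2$ with $x_i<\tau_2$. A triangle in $A$ would meet both $J_1$ and $J_2$. By (b) its $x$-sum would be less than $2$, violating a partition inequality. Thus $A$ is triangle-free and has a 3-coloring. Let $S$ consist of a uniformly chosen color class and all nodes that are isolated in the subgraph induced by $A$.

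If $x_i\ge3/4$, the required bound is trivial. If $1/2\le x_i<3/4$, then (a) gives $\Pr(i\in A)=3-4x_i$, so
$$\Pr(i\notin S)\le1-\tfrac13(3-4x_i)=\tfrac43x_i.$$
If $x_i<1/2$, then $i$ always lies in $A$. Its neighbors have $x$-value at least $1-x_i$. By (c), it has a neighbor in $A$ with probability at most $2x_i$. Hence $\Pr(i\notin S)\le\frac23\cdot2x_i$, as required.

For $p=3$ use $A=\{i\mid x_i<U\}$, which is again triangle-free, and define $S$ in the same way. If $x_i<1/2$, the preceding estimate still applies. If $1/2\le x_i\le2/3$, then $\Pr(i\notin S)\le2x_i-\frac13\le\frac32x_i$. For larger $x_i$ the bound $\frac32x_i$ is trivial.

For the lower bounds we subdivide one cycle of $K$ to have $n$ edges and put unit demands between all its nodes. All other edges are open, with $x$-value $1$. Our points will satisfy $x\ge\frac12\mathbf 1$, so (3) holds as in Theorem 14.

In checking (5) we may assume that the band has no element of value $1$. If it has one, merge the two shores joined by that edge. This gives another partition inequality, because every bond of the new shrunk graph is a bond of the old one. The right-hand side drops by one, and the left-hand side by at least one.

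First give each cycle edge one step of cost $1$ and $x$-value $(p-1)/p$. A partition of the cycle into $p'$ shores, $2\le p'\le p$, cuts at least $p'$ edges, so its inequality holds. The optimum is $n-1$, and the ratio tends to $p/(p-1)$.

Next let $n=3q-1$ with $q\ge2$. Give each cycle edge a free step up to $q(q-1)$, with $x$-value $1$, and a top step of cost $1$, with $x$-value $1/2$. Two edges at cyclic distance $j$ separate a demand of $j(n-j)$. Their free capacities are insufficient exactly when $j\ge q$.

In a feasible design, the edges without a top step therefore have pairwise distances at most $q-1$. Number the edges modulo $n$ so that one of them, if there is any, has number $0$. The others have numbers between $-(q-1)$ and $q-1$, and at most one of $j$ and $j-q$ occurs for $1\le j\le q-1$. So there are at most $q$ such edges, and the optimum is at least $2q-1$.

Consider a partition inequality with any number $p'$ of shores whose band $B$ consists of top steps of cycle edges. A shore that meets the cycle in a single arc defines a bond of $\hat G$, so that arc has at least $q$ nodes. As $n<3q$, there are at most two such shores. Every other shore has at least four boundary edges. Therefore $2|B|\ge4p'-4$, and $x(B)=|B|/2\ge p'-1$.

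Thus $x$ satisfies all partition inequalities. The ratio is at least $(4q-2)/(3q-1)$, which tends to $4/3$. $\square$

## 6. Band inequalities on bundles (Model 2)

Throughout this section $G$ is a $k$-bundle, $k\ge 2$. We first list inequalities that describe $Y$.

A routing that survives an edge failure is also a routing in the intact network. The failure of an inner node $v$ is covered by the failure of an edge at $v$, since $v$ then becomes a leaf. The failure of a pole leaves a tree and gives only one-edge inequalities.

The failure of an edge of $P_j$ leaves the other $k-1$ paths, with the remains of $P_j$ hanging from the poles. The hanging edges give one-edge inequalities. A cut inequality for two edges $e,f$ on the same path is redundant, because the failure of $e$ already forces $f$ alone to carry that demand. By Lemma 12 and [15], $Y$ is therefore described by one-edge inequalities and, for each $j$ and each failed edge of $P_j$, by

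- no further inequalities, if $k=2$;
- the cuts with one edge on each of the other two paths, if $k=3$;
- the spindles on the other $k-1$ paths, if $k\ge4$.

### 6.1. A threshold problem

For $k\ge3$ put
$$\mathcal U_k=\Big\{u\in\mathbb R_+^k\ \Big|\ \sum_{i\ne j}u_i\le1\text{ for }j=1,\dots,k\Big\}.$$
Let $\gamma_k$ be the least number such that
$$\inf_{u\in\mathcal U_k}\sum_ih_i(u_i)\le\gamma_k\sum_i\int_0^1h_i$$
for all nonincreasing functions $h_1,\dots,h_k:[0,1]\to\mathbb R_+$. The same thresholds arise for strongly colorable hypergraphs, and the upper bound below corresponds to a bound in [1].

**Lemma 17.** *For $k\ge3$,*
$$\frac{k(k-1)}{2k-1}\le\gamma_k\le\frac{k^2-\lfloor k/2\rfloor}{2k}.$$

*Proof.* Put $j=\lfloor k/2\rfloor$. We have $j(j-1)\le(k-j)^2$ and $k-j\ge2$. By Lemma 11 there are variables $U$, uniform on $[0,j]$, and $U_1,\dots,U_{k-j}$, uniform on $[j,k]$, such that
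$$(j-1)U+U_1+\dots+U_{k-j}=(k^2-j)/2.$$
(For $j=1$, choose $U$ independently.) Arrange $j$ copies of $U$ and the $U_i$ in random order, and divide by $(k^2-j)/2$. The resulting vector lies in $\mathcal U_k$, since $U$ is the smallest entry. Each coordinate is uniform on $[0,2k/(k^2-j)]$. Taking expectations gives the upper bound.

For the lower bound put $\alpha=(k-1)/k$, and define
$$g(z)=\alpha(\alpha|z|)^\alpha\quad(z\le0),\qquad g(z)=-z^\alpha\quad(z\ge0).$$
Let $u\in\mathcal U_k$ and $z_i=u_i-1/(k-1)$, so that $\sum_iz_i\le\min_iz_i$. We claim that $\sum_ig(z_i)\ge0$.

If no $z_i$ is negative, all are zero. Otherwise put $a=-\min_iz_i$, and let the negative coordinates have sum $-\ell a$. There are at least $\ell$ of them, and by concavity they contribute at least $\ell\alpha(\alpha a)^\alpha$. There are at most $k-\ell$ positive coordinates, with sum at most $(\ell-1)a$. The tangent at $\alpha a$ gives $z^\alpha\le(\alpha a)^\alpha(1/k+z/a)$. Hence
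$$\sum_{z_i>0}z_i^\alpha\le(\alpha a)^\alpha\Big(\frac{k-\ell}k+\ell-1\Big)=\ell\alpha(\alpha a)^\alpha,$$
which proves the claim.

Now let every $h_i(u)$ equal $\max\{0,\ k^{-\alpha}+g(u-\frac1{k-1})\}$. Then $\sum_ih_i(u_i)\ge k^{1-\alpha}$ on $\mathcal U_k$. The integral of $g$ over $[-\frac1{k-1},\frac1k]$ is zero, so $\int_0^1h_i=k^{-\alpha}(\frac1{k-1}+\frac1k)$. The lower bound follows. $\square$

### 6.2. The gap under single failures

We now construct demands for which the position of the failed edge selects the inequalities that are tight.

**Lemma 18.** *Let $k\ge3$ and $n\ge3$. There are a $k$-bundle with demands, a set $F$ consisting of edges $e_{i,1},\dots,e_{i,n}$ on each $P_i$, and capacities $\bar y>0$ on $F$ with the following properties, the other edges being open with $M$ large.*

*(i) For all sufficiently small $z\in\mathbb R^F$, the capacities $\bar y+z$ lie in $Y$ if and only if*
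$$z_{i,p}+z_{i',q}\ge0\quad(i\ne i',\ p\ne q)\qquad\text{when }k=3,$$
$$\sum_{i\ne j}(z_{i,p}+z_{i,q})\ge0\quad(\text{all }j,\ p\ne q)\qquad\text{when }k\ge4.$$

*(ii) For all sufficiently small $z$, the capacities $\bar y+z$ allow a routing after the failure of any one edge of $F$.*

*Proof.* Put $r=k-1$. Each path $P_i$ has an edge $e_{i,p}$ with *label* $2^p$ for $p=1,\dots,n$. It also has an open edge with label $-(r-1)(2^p+2^q)$ for each $p<q$. The labels on a path are distinct, and we arrange its edges by increasing label from $s$ to $s'$.

Give each inner node $v$ a mass $\omega(v)>0$ equal to the difference of the labels of its two edges. Let $\beta_0$ and $\beta_1$ be the smallest and largest label. For a large number $N$, put $\omega(s)=N+k\beta_0$ and $\omega(s')=N-k\beta_1$. The total mass is $2N$.

Any two nodes $u,v$ have demand $\omega(u)\omega(v)$. Between the ends of an open edge with label $\eta$ we add the demand
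$$\varphi(\eta)=\frac{r-2}{2(r-1)}\,\eta^2.$$
An edge of $F$ with label $\xi$ gets capacity $\bar y_e=N^2/r+(r-2)\xi^2$.

The demands having an inner node as an end sum to $O(N)$. Only these occur in the one-edge inequalities and in cuts formed by two edges of one path. So those inequalities are strict for large $N$. Inequalities involving an open edge are strict for large $M$.

Now let an edge of $P_j$ with label $\eta$ fail. Consider a spindle on the other $r$ paths whose marks on $P_i$ lie on edges of $F$ with labels $a_i\le b_i$. All sums below run over $i\ne j$. The middle regions have masses $m_i=b_i-a_i$. The regions of the poles, including the remains of $P_j$, have masses
$$W=N+\eta+\sum a_i,\qquad W'=N-\eta-\sum b_i.$$
With $m=\sum m_i$, the product demands contribute
$$m(W+W')+2WW'+m^2-\sum m_i^2=2N^2+\frac{m^2}2-\sum m_i^2-2\Big(\eta+\frac12\sum(a_i+b_i)\Big)^2$$
to the right-hand side of the metric inequality. If the failed edge is open, the added demands contribute $2\varphi(\eta)$. Otherwise they contribute nothing. The left-hand side is $2N^2+(r-2)\sum(a_i^2+b_i^2)$.

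Let $a$ and $b$ be the averages of the $a_i$ and the $b_i$, and put $a_i'=a_i-a$ and $b_i'=b_i-b$. Expanding the squares shows that the slack for an open failed edge is

$$\frac r{r-1}\big((r-1)(a+b)+\eta\big)^2+(r-2)\sum\big(a_i'^2+b_i'^2\big)+\sum(b_i'-a_i')^2.\tag{19}$$

If the failed edge belongs to $F$, the slack is at least (19). This is positive, because $a$, $b$ and $\eta$ are positive. There are finitely many inequalities, so (ii) follows.

Let the failed edge be open. For $r\ge3$, expression (19) vanishes exactly when all $a_i$ equal some $2^p$, all $b_i$ equal some $2^q$, and $\eta=-(r-1)(2^p+2^q)$. Such a label exists exactly when $p\ne q$.

For $r=2$ we only need cuts. Their inequalities, multiplied by two, are those of spindles with $a_i=b_i$. If the two cut edges have labels $2^p$ and $2^q$, then (19) equals $2(2^p+2^q+\eta)^2$. Again this vanishes for some open edge exactly when $p\ne q$.

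Thus $\bar y$ is feasible, and the inequalities tight at $\bar y$ are those listed in (i). $\square$

**Theorem 20.** *Let $K$ be a $k$-bundle. In Model 2, the gap on $K$ of the band relaxation, with or without the strengthened band inequalities, is $1$ for $k=2$, is $4/3$ for $k=3$, and is $2\gamma_k$ for $k\ge4$. In the last case*
$$k-\frac12-\frac1{4k-2}\ \le\ 2\gamma_k\ \le\ k-\frac{\lfloor k/2\rfloor}k.$$

*Proof.* We prove the upper bounds without (4) and the lower bounds with (4). For $k=2$, apply Lemma 7 with all thresholds equal to $1$.

Let $k\ge4$, and let $x$ be a point of the band relaxation. For $u\in\mathcal U_k$, give the edges of $P_i$ the threshold $u_i/2$. By the description of $Y$, Lemma 7 applies. Let $h_i(u_i)$ be the resulting cost on $P_i$. The functions $h_i$ are nonincreasing, and $\sum_i\int_0^1h_i\le2c^{\mathrm T}x$. So the optimum is at most $2\gamma_kc^{\mathrm T}x$. For $k=3$ the thresholds $u_i$ are admissible, and the bound is $\gamma_3\le4/3$.

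For the lower bounds take the network of Lemma 18. For large $n$ it is a subdivision of $K$. Put $\kappa_e=\varepsilon$ with $\varepsilon$ small. For the choices of $y^0$ below, Lemma 18(ii) gives the hypothesis of Lemma 8(ii).

For $k=3$ put $y_e^0=\bar y_e+\varepsilon/2$. Then $\Theta$ is defined by $\theta_{i,p}+\theta_{i',q}\le1$ for $i\ne i'$ and $p\ne q$. Any two edges with $\theta_e>1/2$ share their path or their index. So they all share the path, or they all share the index, and there are at most $n$ of them. Let each $f_e$ be the indicator function of $[0,1/2]$. Then (9) is at least $2n/(3n/2)=4/3$.

For $k\ge4$ put $y_e^0=\bar y_e+\varepsilon/(2k-2)$. Then $\Theta$ is defined by
$$\sum_{i\ne j}(\theta_{i,p}+\theta_{i,q})\le1\qquad(\text{all }j,\ p\ne q).$$
For each $j$, at most one index $p$ has $\sum_{i\ne j}\theta_{i,p}>1/2$. Hence $(2\theta_{1,p},\dots,2\theta_{k,p})\in\mathcal U_k$ for at least $n-k$ indices $p$.

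Given nonincreasing functions $h_1,\dots,h_k$, use on $P_i$ the function $f_e(\theta)=h_i(2\theta)$ for $\theta\le1/2$, and $f_e(\theta)=0$ otherwise. Then (9) is at least
$$\frac{2(n-k)}n\cdot\inf_{u\in\mathcal U_k}\sum_ih_i(u_i)\Big/\sum_i\int_0^1h_i.$$
Let $n$ tend to infinity and take the supremum over the $h_i$. This gives the lower bound $2\gamma_k$. The numerical bounds follow from Lemma 17. $\square$

## 7. Conclusions and future work

We have determined the gap of band inequalities, with and without partition inequalities, on the subdivisions of every connected graph in Model 1. On trees of rings, partitions with three and four shores account for the whole worst-case improvement, from $2$ to $4/3$. Once the network contains three parallel paths, the worst instances come from metric inequalities other than cuts, and partition inequalities do not affect them. For survivable bundles, strengthening the band inequalities leaves the worst case unchanged.

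Several questions remain. We have not determined $\gamma_k$ exactly for $k\ge4$. For four paths, the gap in Model 2 lies between $24/7$ and $7/2$. For survivable networks other than bundles we have only Proposition 10. It would also be interesting to know the effect of the lifted two-cover inequalities, and of using the full knapsack hull of each metric inequality. The latter removes the examples of Theorem 14 for $k(K)\ge3$, since each of them rests on a single metric inequality.
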